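# Sequential Gradient Coding with Short Messages: The Exact Value of Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential gradient coding, as formulated by Krishnan, Ebrahimi and Khisti, allows each gradient in a stream to be finished $T$ rounds after it starts. Their schemes use this delay to save computation, but every worker uploads at least one full-length vector per round. We determine how short the uploads can be when workers may buffer their results. Suppose that each of $n$ workers processes a fraction $r/n$ of the data per round and uploads a fraction $1/m$ of a gradient. Without delay, the optimum against $s$ stragglers is $m=r-s$, by a theorem of Ye and Abbe. For all fixed integers $r\ge2$ and $T\ge1$, and $s=o(\sqrt n)$, we prove that the optimum at load $(r+o(1))/n$ is exactly
$$m=(r-1)T+\max\{r-s,1\}.$$
Our scheme superposes different jobs in each message and aligns their interference. The converse covers adaptive and nonlinear schemes. For $r\ge3$ and large $T$, every scheme that keeps jobs separate is strictly suboptimal. When all $n$ workers may straggle in bursts of length $B$, we determine the trade-off up to $O(B)$ rounds of delay.

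## 1 Introduction

A master wishes to obtain gradients $g(1),\ldots,g(J)$ from $n$ workers, some of which may straggle. Gradient Coding (GC) (Tandon et al., 2017) handles one gradient at a time. It tolerates $s$ stragglers when each worker processes a fraction $L=(s+1)/n$ of the data. Ye and Abbe (2018) showed that messages can be made $m$ times shorter than a gradient precisely when $L\ge(s+m)/n$.

Krishnan et al. (2023) allow $g(t)$ to be completed as late as round $t+T$, which is harmless when $T+1$ models are trained in rotation. Their schemes, SR-SGC and M-SGC, reduce the load substantially, but their analysis does not count communication. An SR-SGC worker uploads one gradient-length vector per round, and an M-SGC worker uploads up to $T+1$ of them. Uploads are already a major source of latency in their ResNet experiment. This leads us to ask: *how much communication can a delay of $T$ rounds save?*

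### 1.1 Summary of contributions

For integers $r\ge2$, $T\ge1$ and $s\ge0$, put
$$m^*\triangleq(r-1)T+\max\{r-s,1\}.$$

- We construct the Aligned Sequential Gradient Coding (A-SGC) scheme (Sec. 3). It shortens messages by the factor $m^*$ at load $(r+o(1))/n$, against $s=o(\sqrt n)$ stragglers per round.
- We prove that $m^*$ is optimal (Theorem 4.1). For $r>s$, counting the messages that can depend on a data point gives only $m\le r(T+1)-s$. We show that exactly $T$ further units are lost to interference between jobs.
- For bursty stragglers that may affect every worker, we give upper and lower bounds whose difference does not depend on $T$ (Prop. 3.3 and Theorem 4.2).
- We show that two features of A-SGC are unavoidable. Schemes that do not mix jobs lose a factor approaching $1+1/\sqrt2$ or more for large $r$ and $T$ (Prop. 4.1). For $r\ge4$, exactly optimal linear schemes need exponentially many workers in $T$ (Prop. 4.2). Linearly many suffice to come within any fixed fraction of the straggler-free optimum (Remark 3.2).

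### 1.2 Related work

The trade-off of Ye and Abbe has been extended to an unknown number of stragglers (Cao et al., 2020) and to arbitrary data placements (Jahani-Nezhad and Maddah-Ali, 2021). These results concern a single gradient. Krishnan et al. (2021) code across rounds to counter packet losses. Su and Li (2026) combine buffered stale gradients to obtain an approximate gradient. Li et al. (2018) combine aggregates of several MapReduce jobs, using side information at the receivers, which our master does not have.

Our starting point comes from private information retrieval (PIR). The example in Sec. 3.2.1 is the transpose of the PIR code of Tian et al. (2019), whose predecessors include Chor et al. (1995) and Shah et al. (2014). Applying that code round by round falls short of $m^*$, and we close the gap by transmitting a symbol of each job *after* its deadline. Our converse tracks interference from job to job, in the spirit of Sun and Jafar (2017). It must also handle deadlines and workers that divide their effort unevenly among jobs. Prop. 4.2 is an analogue of the length bound for locally decodable codes in Sun and Jafar (2020).

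## 2 Sequential gradient coding with short messages

Write $[a:b]$ for the integers from $a$ to $b$, and $y^+$ for $\max\{y,0\}$. The data set has $d$ points. For $t\in[1:J]$, job $t$ is the computation of $g(t)=\sum_x g_x(t)$, where $g_x(t)\in\mathbb F^w$ is the partial gradient of point $x$. Gradients of jobs outside $[1:J]$ are zero.

*Tasks*: In round $u\in[1:J+T]$, each worker is asked to compute $g_x(t)$ for at most $Ld$ pairs $(x,t)$ with $t\le u$. We call $L$ the *load* and take $Ld$ to be an integer. As in Krishnan et al. (2023), data placement is unrestricted.

*Encoding*: In round $u$, a non-straggling worker $i$ completes its task and sends a message $X_{i,u}\in\mathbb F^v$. This is a function of the partial gradients it has computed so far. A straggler loses that round's task and sends nothing. Tasks and encoding maps may depend on the stragglers of earlier rounds, but not on gradient values. The *compression factor* is $m\triangleq w/v$.

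*Decoding*: The messages received by round $t+T$ must determine $g(t)$, for all values of the partial gradients.

Either $\mathbb F=\mathbb R$ and the maps are linear, or $\mathbb F$ is finite and the maps are arbitrary. Our constructions are linear. They work over $\mathbb R$ and all sufficiently large finite fields, for suitably divisible $d$ and $w$. We call $(n,L,T,m)$ *sustainable* if schemes with these parameters exist for arbitrarily large $J$.

**Remark 2.1.** In Krishnan et al. (2023), a message depends only on the current round's task. Once message length is bounded, the buffering that we allow is essential. Without it, every pair would have to be computed at least $m$ times, since it must influence at least $m$ messages. Sustainable parameters would then satisfy $m\le nL$ at every delay.

### 2.1 Straggler models

We use the three models of Krishnan et al. (2023).

*$(B,W,\lambda)$-bursty model*: Any $W$ consecutive rounds contain at most $\lambda$ distinct stragglers. Within such a window, the straggling rounds of each worker differ by at most $B-1$. When $B<W$, we write
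$$\rho\triangleq\frac{W-1}{W-1+B}.$$
For $\lambda=n$, they show that the minimum load is $1/(\rho n)$, attained by M-SGC.

*$(N,W',\lambda')$-arbitrary model*: Any $W'$ consecutive rounds contain at most $\lambda'$ distinct stragglers, each straggling at most $N$ times.

*$s$-stragglers-per-round model*: No round has more than $s$ stragglers.

## 3 Sequential gradient coding schemes

### 3.1 Preliminaries: Communication-efficient gradient coding

Let $0\le\sigma<r$. Divide the workers into groups of $r$ and give each group an equal chunk of the data. Every member computes the gradient of its group's chunk and cuts it into $r-\sigma$ blocks. These are encoded with a fixed linear $[r,r-\sigma]$ MDS code $\mathcal C$, and each member sends one coded block. This tolerates $\sigma$ stragglers with $L=r/n$ and $m=r-\sigma$ (Kadhe et al., 2020). It serves as the case $T=0$ of our scheme.

### 3.2 Aligned sequential gradient coding (A-SGC) scheme

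We first assume that all computations succeed. Stragglers are treated in Sec. 3.3.

#### 3.2.1 Example

*Data placement*: Let $T=1$ and arrange nine workers in a $3\times3$ array. For odd jobs, each row computes the gradient of one third of the data. For even jobs, each column does so. The load is $3/9$.

*Encoding*: A row or column cuts its gradient for job $t$ into four blocks $y_1,\ldots,y_4$. Its three workers contribute $(-y_1-y_2,\,y_1,\,y_2)$ in round $t$ and $(-y_3-y_4,\,y_3,\,y_4)$ in round $t+1$. Each worker sends the sum of its contributions to the two current jobs.

*Decoding*: When the master adds the messages of a column, the even job cancels. For the second and third columns, what remains is a block of the full gradient of the odd job. Row sums give the even job in the same way. Thus $m=4$, whereas $m\le3$ without delay.

On a $(T+1)$-dimensional array of side $r$, the same construction gives $m=(r-1)(T+1)$. With 256 workers, four models and $r=4$, it gives $m=12$ in place of $4$.

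#### 3.2.2 General scheme

The general scheme drops the zero-sum constraint in the deadline round of each job. This disturbs later jobs, and the disturbance is removed by an *echo* sent one round later.

*Design parameters*: Let $r\ge2$, $T\ge1$ and $0\le\sigma<r$, and let $r^{2T+1}$ divide $n$. Set $m=(r-1)T+r-\sigma$. Fix nonzero scalars $\psi_0,\ldots,\psi_{r-1}$ with $\psi_0=1$ and $\sum_j\psi_j=0$.

*Data placement*: Divide the workers into copies of the grid $[0:r-1]^{2T+1}$. Each copy handles an equal share of the data and is decoded separately, so we describe one copy. For a worker $a$ and an integer $t$, let $a_t$ be its coordinate with index $t\bmod(2T+1)$.

A *$t$-line* is a set of $r$ workers that agree in all coordinates except $a_t$. Let $\ell_t(a)$ be the $t$-line through $a$. For job $t$, the data is divided equally among the $t$-lines. In round $t$, all workers of a $t$-line $\ell$ compute the gradient $g_\ell(t)$ of its chunk. The load is $r/n$.

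*Encoding*: We suppress the job index on the symbols of a line. Cut $g_\ell(t)$ into $m$ blocks. Name $(r-1)T$ of them $z_\ell(k,j)$, for $k\in[0:T-1]$ and $j\in[1:r-1]$. Encode the other $r-\sigma$ blocks with $\mathcal C$ to obtain $z_\ell(T,j)$, $j\in[0:r-1]$. Put $\tau_\ell=\sum_jz_\ell(T,j)$.

The worker $a\in\ell$ with $a_t=j$ contributes the following block in round $t+k$:
$$
c_\ell(k,j)=\begin{cases}
z_\ell(k,j)+\mathbf 1[a_{t+k-T}=0]\,z_\ell(k+1,j), & 0\le k<T,\ j\ge1,\\
-\sum_{j'\ge1}c_\ell(k,j'), & 0\le k<T,\ j=0,\\
z_\ell(T,j), & k=T,\\
\psi_j\tau_\ell, & k=T+1\ \text{(the echo)}.
\end{cases}
$$
The indicator is constant along $\ell$. The message of worker $a$ in round $u$ is the single block
$$X_{a,u}=\sum_{t=u-T-1}^{u}c_{\ell_t(a)}(u-t,a_t).\tag{1}$$

**Proposition 3.1.** *The messages (1) of rounds $[t:t+T]$ determine $g(t)$, even if any $\sigma$ messages of round $t+T$ are missing.*

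The proof is in Appendix A.

### 3.3 Tolerating stragglers

When stragglers are few, a small pool of spare workers can redo their tasks. The spares need access to the whole data set, while each grid worker uses only $2T+1$ chunks.

**Proposition 3.2.** *Let $r\ge2$, $T\ge1$ and $s\ge0$. Let $n_0$ be a positive multiple of $r^{2T+1}$ with $n_0\le n-s(T+2)(m^*+s)$. There is a scheme for the $s$-stragglers-per-round model with delay $T$, load $r/n_0$ and compression factor $m^*$.*

Against bursts, no spares are needed. Each worker keeps a queue and catches up by itself.

**Proposition 3.3.** *Let $r\ge2$, $0<B<W$ and $T\ge B+1$, and let $r^{2(T-B)-1}$ divide $n$. For every $\lambda\le n$, there is a scheme for the $(B,W,\lambda)$-bursty model with delay $T$ and*
$$L=\frac r{\rho n},\qquad m=\rho\big((r-1)(T-B)+1\big).$$
*It also tolerates the $(B,W-1+B,\lambda)$-arbitrary model.*

Both propositions are proved in Appendix B.

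**Remark 3.1.** Take $\lambda=n$, $W\ge3$, and the delay $T=W-2+B$ of M-SGC. With $r=2$, Prop. 3.3 doubles the load of M-SGC and shortens its messages by the factor $(W-1)^2$.

**Remark 3.2 (Fewer workers).** Take $q$ grids designed for delay $T_1$ and $\sigma=0$, and give them jobs in rotation. Spread each computation over $q$ rounds, and the resulting message over the next $q$ rounds. This uses $n=qr^{2T_1+1}$ workers, with load $r/n$, delay $T=q(T_1+2)-1$ and
$$m=q\big((r-1)T_1+r\big)\ge\Big(1-\frac1{T_1+2}\Big)(r-1)(T+1).$$
For fixed $T_1$, the number of workers is linear in $T$. The queueing argument for Prop. 3.3 applies to this variant as well.

## 4 Optimality of A-SGC

**Theorem 4.1.** *Let $r\ge2$, $T\ge1$ and $s\ge0$ be integers. Consider schemes that tolerate every pattern with at most $s$ stragglers in one round and none in the others. Suppose that $(n,L,T,m)$ is sustainable, with $m=m^*+\gamma$ and $\gamma\ge0$.*

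*(a) If $\gamma>0$, then $nL\ge r+\frac23(T+2)^{-(T+1)/\gamma}$.*

*(b) If $r\ge4$, then $nL\ge r+\gamma/(T+1)$.*

For $r\ge\max\{4,s+1\}$ and $m\ge m^*$, part (b) takes the form
$$L\ge\frac{s+m+T}{n(T+1)},$$
which is the sequential counterpart of the bound of Ye and Abbe.

**Corollary 4.1.** *Fix $r\ge2$ and $T\ge1$, and let $n\to\infty$ with $s=o(\sqrt n)$. Consider any of the three models of Sec. 2.1, with $\lambda=\lambda'=s$ and $N\ge1$. At load $(r+o(1))/n$, the compression factor $m^*$ is achievable, and every sustainable compression factor is at most $m^*+o(1)$.*

*Proof.* Each model contains the patterns of Theorem 4.1 and has at most $s$ stragglers per round. In Prop. 3.2 we can take $n_0=n-o(n)$. The bound of Theorem 4.1(a) is uniform in $n$ and $s$. ∎

**Theorem 4.2.** *Let $r\ge2$ be an integer and $0<B<W$. In the $(B,W,n)$-bursty model, sustainable parameters with $L\le r/(\rho n)$ satisfy*
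$$m\le\rho(r-1)(T+B+1)+1.$$

Together with Prop. 3.3, this shows that $r$ times the minimum load buys a compression factor of $\rho(r-1)T+O(rB)$, for $n$ as in that proposition. Both theorems are proved in Appendix C.

Call a scheme *job-separated* if each message is a concatenation of parts that each depend on a single job. GC, SR-SGC, M-SGC and the code of Ye and Abbe are job-separated, and remain so under any rescheduling.

**Proposition 4.1.** *Even without stragglers, parameters sustainable by job-separated schemes satisfy $m\le(2-\sqrt2)(T+2)\,nL$.*

At $nL=r$, the ratio of $m^*$ to this bound tends to $(1-1/r)(1+1/\sqrt2)$ as $T\to\infty$. This exceeds $1$ for every $r\ge3$.

**Proposition 4.2.** *Fix $r\ge4$, $T\ge1$, $n$, $d$ and $w$. Suppose that, for arbitrarily large $J$, a linear scheme attains $L=r/n$ and $m=(r-1)T+r$ without stragglers. Then $n\ge r^{T+1}$.*

These two propositions are proved in Appendices D and E.

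## 5 Conclusion

At load $r/n$, each additional round of delay raises the best compression factor by exactly $r-1$, in large systems with $o(\sqrt n)$ stragglers. For $r\ge3$ and long delays, attaining this gain requires coding across jobs. We have not determined the exact optimum at non-integer values of $nL$, or when a constant fraction of the workers straggle. The effect on wall-clock training time also remains to be measured.

## References

H. Cao, Q. Yan, X. Tang and G. Han. Adaptive gradient coding. arXiv:2006.04845, 2020.

B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. Private information retrieval. *FOCS*, 1995.

T. Jahani-Nezhad and M. A. Maddah-Ali. Optimal communication-computation trade-off in heterogeneous gradient coding. arXiv:2103.01589, 2021.

S. Kadhe, O. O. Koyluoglu and K. Ramchandran. Communication-efficient gradient coding for straggler mitigation in distributed learning. *ISIT*, 2020.

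M. N. Krishnan, E. Hosseini and A. Khisti. Sequential gradient coding for packet-loss networks. *IEEE J. Sel. Areas Inf. Theory*, 2021.

M. N. Krishnan, M. R. Ebrahimi and A. Khisti. Sequential gradient coding for straggler mitigation. *ICLR*, 2023. arXiv:2211.13802.

S. Li, M. A. Maddah-Ali and A. S. Avestimehr. Compressed coded distributed computing. *ISIT*, 2018.

N. B. Shah, K. V. Rashmi and K. Ramchandran. One extra bit of download ensures perfectly private information retrieval. *ISIT*, 2014.

X. Su and J. Li. Pipelined gradient coding. arXiv:2607.20739, 2026.

H. Sun and S. A. Jafar. The capacity of private information retrieval. *IEEE Trans. Inf. Theory*, 2017.

H. Sun and S. A. Jafar. On the capacity of locally decodable codes. *IEEE Trans. Inf. Theory*, 2020.

R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis. Gradient coding: Avoiding stragglers in distributed learning. *ICML*, 2017.

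C. Tian, H. Sun and J. Chen. Capacity-achieving private information retrieval codes with optimal message size and upload cost. *IEEE Trans. Inf. Theory*, 2019. arXiv:1808.07536.

M. Ye and E. Abbe. Communication-computation efficient gradient coding. *ICML*, 2018. arXiv:1802.03475.

## A Proof of Proposition 3.1

By construction, $\sum_jc_\ell(k,j)=0$ whenever $k\ne T$. This has the following consequence.

(Z) If $S$ is a union of $t'$-lines and $u\ne t'+T$, then job $t'$ contributes nothing to $\sum_{a\in S}X_{a,u}$.

Note also that $a_{t-T},\ldots,a_{t+T}$ are distinct coordinates.

*Removing the erasures*: Round $t+T$ carries jobs $[t-1:t+T]$. Define a *cell* by fixing $a_{t-T},\ldots,a_t$. We show that the master can find the sum of this round's messages over every cell.

Fix $a_{t-T},\ldots,a_{t-2}$, and let $Y(b,j)$ be the cell sum with $a_{t-1}=b$ and $a_t=j$. By (Z), only job $t$ and the echo of job $t-1$ survive. Hence
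$$Y(b,j)=V(b,j)+\psi_b\,\Sigma(j)$$
for some blocks $\Sigma(j)$, where each row $V(b,\cdot)$ is a codeword of $\mathcal C$.

Arrays of this form constitute a linear code. Consider a nonzero one. If none of its rows is zero, it has at least $r\ge\sigma+1$ nonzero entries. If some row is zero, then $\Sigma$ is a codeword, because every $\psi_b$ is nonzero. All rows are then codewords, and a nonzero row has at least $\sigma+1$ nonzero entries. The code therefore corrects $\sigma$ erasures. Each missing message erases one cell sum, so all cell sums are recovered.

*The blocks with $k=T$*: The set $\{a:a_t=j\}$ is a union of cells. By (Z), its message sum in round $t+T$ is $\sum_\ell z_\ell(T,j)$, where $\ell$ ranges over all $t$-lines.

*The blocks with $k<T$*: Fix $k\in[0:T-1]$ and $j\ge1$. For $h\in[k:T]$, define
$$S_h=\{a:\ a_t=j,\ \ a_{t+h'-T}=0\text{ for all }h'\in[k:h-1]\},\qquad Q_h=\sum_{a\in S_h}X_{a,t+h}.$$
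The master knows every $Q_h$, since $S_T$ is a union of cells. Let $Z_h$ be the sum of $z_\ell(h,j)$ over the $t$-lines that meet $S_h$. For $h<T$, let $I_h$ be the sum of $\tau_\ell$, for job $t+h-T$, over its lines contained in $S_h$. Put $I_{k-1}=0$.

Write $e=t+h-T$. Round $t+h$ carries jobs $[e-1:e+T]$, which contribute to $Q_h$ as follows.

- Job $t$ contributes $Z_h+Z_{h+1}$ if $h<T$, and $Z_T$ if $h=T$.
- If $h<T$, then $S_h$ is a union of $e$-lines, and job $e$ contributes $I_h$.
- Job $e-1$ contributes $I_{h-1}$. For $h>k$, this holds because $S_h$ consists of the workers in position $0$ of the $(e-1)$-lines in $S_{h-1}$, and $\psi_0=1$. For $h=k$, it follows from (Z), since $0<t-(e-1)<2T+1$.
- The remaining jobs lie in $[e+1:t+T]\setminus\{t\}$. Their coordinates are unconstrained in $S_h$, so they vanish by (Z).

Thus $Q_h=(Z_h+I_{h-1})+(Z_{h+1}+I_h)$ for $h<T$, and $Q_T=Z_T+I_{T-1}$. The alternating sum telescopes:
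$$\sum_{h=k}^T(-1)^{h-k}Q_h=Z_k=\sum_\ell z_\ell(k,j).$$
The last sum is over all $t$-lines, since each of them meets $S_k$. All lines use the same injective linear map from $g_\ell(t)$ to the blocks $z_\ell(\cdot,\cdot)$. The recovered sums therefore determine $\sum_\ell g_\ell(t)$. ∎

## B Proofs of Propositions 3.2 and 3.3

### B.1 Spare workers

Run A-SGC on $n_0$ workers. If $s<r$, use delay $T$ and $\sigma=s$. If $s\ge r$, use delay $T-1$ and $\sigma=0$. In both cases the compression factor is $m^*$. Form $s(T+2)$ teams of $m^*+s$ spares from the other workers.

Suppose that grid worker $a$ straggles in round $u$. In its later messages, it uses zero in place of the lost gradient $g_{\ell_u(a)}(u)$. In round $u+1$, one team computes $g_{\ell_t(a)}(t)$ for each job $t\in[u-T-1:u]$ and sends it using an $[m^*+s,m^*]$ MDS code. There are enough teams, each spare has load $r/n_0$, and each team succeeds despite $s$ stragglers.

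After round $u+1$, the master can therefore form the lost message (1). It can also restore the omitted terms in all later messages of $a$. Hence, after round $t+T$, it knows the intended messages of all earlier rounds and all but at most $s$ of those of round $t+T$. Prop. 3.1, or Sec. 3.1 for delay zero, now gives $g(t)$. ∎

### B.2 Queues

*Availability*: We claim that a worker straggles at most $B$ times in any $W-1+B$ consecutive rounds. In the arbitrary model this is the definition.

In the bursty model, two straggling rounds of a worker never differ by an element of $[B:W-1]$. Number its first straggling round in the window $0$. The others lie in $[1:B-1]\cup[W:W+B-2]$. This set splits into the $B-1$ pairs $\{y,y+W-1\}$, each containing at most one straggling round. The claim follows.

Consequently, an interval of length $l=q(W-1+B)+y$, with $0\le y<W-1+B$, contains at least
$$q(W-1)+(y-B)^+\ge\rho(l-B)\tag{2}$$
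non-straggling rounds of each worker.

*Scheme*: Take A-SGC with delay $T_0=T-B-1$ and $\sigma=0$. Its compression factor is $(r-1)(T-B)+1$. Let *step $u$* of a worker consist of its round-$u$ computation and the transmission of its round-$(u-1)$ message.

Cut each step into $W-1$ pieces, each with an equal share of the computation and of the message. These pieces join the worker's first-in, first-out queue at the start of round $u$. In every round, the worker attempts the first $W-1+B$ pieces, or all of them if there are fewer. They leave the queue unless the worker straggles. The computations needed for a transmission precede it in the queue, so the scheme is well defined. Load and message length are both multiplied by $1/\rho$.

*Delay*: Suppose that step $u$ is unfinished after round $u+B$. Let $b\le u$ be the last round at whose start the queue was empty, before the new step joined. Every non-straggling round in $[b:u+B]$ then removes $W-1+B$ pieces, all from steps $[b:u]$. By (2), at least $(W-1)(u-b+1)$ pieces are removed. These are all the pieces of those steps, a contradiction.

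Job $t$ needs only the steps up to $t+T_0+1$, and these finish by round $t+T$. ∎

## C Proofs of Theorems 4.1 and 4.2

### C.1 An interference inequality

Fix a reference pattern in which each round is *live* (no worker straggles) or *dead* (all workers straggle), with round 1 live. Let the integer $K$ bound the number of live rounds among any $T+1$ consecutive rounds.

- For Theorem 4.1, all rounds are live, $K=T+1$ and $\sigma=\min\{s,r-1\}$.
- For Theorem 4.2, runs of $W-1$ live rounds alternate with runs of $B$ dead rounds, and $\sigma=0$. This pattern is $(B,W,n)$-bursty. We may take $K=\lfloor\rho(T+B+1)\rfloor$, because $\min\{y,W-1\}\le\rho(y+B)$ for all $y\ge0$.

In both cases we assume that
$$m=(r-1)K+1-\sigma+\gamma,\qquad\gamma\ge0.$$
This is the hypothesis of Theorem 4.1, and it holds with $\gamma>0$ if Theorem 4.2 fails.

Let the partial gradients be independent and uniform, and measure entropy $H$ in units of $v\log|\mathbb F|$. For real linear schemes, let $H$ be rank divided by $v$; every step below remains valid.

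A *slot* is a pair $(i,u)$ with $u$ a live round. Let $\Omega_t$ be the set of slots in rounds up to $t+T$, and let $P_i(u)$ be the set of slots of worker $i$ in rounds $u$ and later. For $P\subseteq\Omega_t$, define
$$R_t(P)=|P|-H\big(X_P\mid X_{\Omega_t\setminus P},\,g(1),\ldots,g(t)\big).$$
For other sets, put $R_t(P)=R_t(P\cap\Omega_t)$. Write $R_t(Q\mid P)=R_t(P\cup Q)-R_t(P)$.

**Lemma C.1.** *We have $0\le R_t(Q\mid P)\le|Q\cap\Omega_t|$. Moreover, $R_t(Q\mid P)$ is nonincreasing in $P$ and nondecreasing in $t$. In particular, $R_t$ is monotone and subadditive.*

*Proof.* By adding slots one at a time, it suffices to treat $Q=\{q\}$. If $q\in P$ or $q\notin\Omega_t$, the quantity is zero. Otherwise the chain rule gives
$$R_t(q\mid P)=1-H\big(X_q\mid X_{\Omega_t\setminus(P\cup\{q\})},\,g(1),\ldots,g(t)\big).$$
Enlarging $P$ removes conditioning, and increasing $t$ adds conditioning. ∎

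Fix a pair $(x,t)$. Its *holders* are the workers that compute it in a live round no later than $t+T$. Let $u_i$ be the first such round for holder $i$, and let $j_i$ be the number of live rounds in $[t:u_i-1]$. Put $P=\Omega_t\cap\bigcup_iP_i(u_i)$.

**Lemma C.2.** *If $E\subseteq P$ consists of at most $\sigma$ slots of round $t+T$, then*
$$m\le R_t(P\setminus E)-R_{t-1}(P).$$

*Proof.* Let $Z=(X_{\Omega_t\setminus P},g(1),\ldots,g(t-1))$. It does not depend on $g_x(t)$, so $H(g(t)\mid Z)=m$. If the workers in $E$ straggle in round $t+T$, the other messages in $\Omega_t$ are unchanged. Hence $Z$ and $X_{P\setminus E}$ determine $g(t)$, and
$$H(X_{P\setminus E}\mid Z)=m+H(X_{P\setminus E}\mid Z,g(t))\ge m+|P\setminus E|-R_t(P\setminus E).$$
The set $Q=P\cap\Omega_{t-1}$ is disjoint from $E$, and $Z$ contains $X_{\Omega_{t-1}\setminus Q}$. Therefore
$$H(X_{P\setminus E}\mid Z)\le|P\setminus E|-|Q|+H(X_Q\mid Z)\le|P\setminus E|-R_{t-1}(P).\qquad∎$$

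Every pair has at least $r$ holders. Indeed, with $k\le r-1$ holders, Lemma C.2 would give $m\le kK-\min\{k,\sigma\}\le(r-1)K-\sigma$.

Define the *deficit* of slot $(i,u)$ by
$$\delta_i(u)=K-R_u(P_i(u))\in[0,K].$$
For $t\ge2$, let $t^-$ be the last live round before $t$. By Lemma C.1, every holder $i$ satisfies
$$R_t(P_i(u_i))\le K-\max\{j_i,\delta_i(u_i)\},\tag{3}$$
$$R_{t-1}(P)\ge R_{t-1}(P_i(u_i))\ge K-1-j_i-\delta_i(t^-).\tag{4}$$
For (3), note that $t\le u_i$ and that $i$ has at most $K-j_i$ slots in $P$. For (4), note that $t^-\le t-1$ and that $P_i(t^-)$ has $j_i+1$ more slots than $P_i(u_i)$.

### C.2 Theorem 4.1(a) and Theorem 4.2

Call a pair *regular* if $t\ge2$ and it has exactly $r$ holders. Take distinct holders $i,i'$ of a regular pair. Let $E$ consist of the deadline slots of $\sigma$ holders other than $i$. By (3),
$$R_t(P\setminus E)\le K-\delta_i(u_i)+(r-1)K-j_{i'}-\sigma.$$
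Combining this with Lemma C.2, and with (4) for $i'$, gives
$$\delta_{i'}(t^-)\ge\delta_i(u_i)+\gamma.\tag{5}$$
So work on a regular pair forces a larger deficit in an earlier slot. Since deficits are bounded, a fixed fraction of the work must be of another kind. We now quantify this.

Let $S$ be the number of slots. Each slot offers $Ld$ *units* of work. Write $SL=(r+\epsilon)J$, where $\epsilon\ge0$. At most $\epsilon Jd$ pairs have more than $r$ holders. Call a unit regular if it is a holder's first computation of a regular pair. The number $U$ of other units satisfies
$$U\le(r+\epsilon)Jd-r(J-1-\epsilon J)d=\big((r+1)\epsilon J+r\big)d.\tag{6}$$

Let $\gamma>0$, and let $S_h$ count the slots with deficit greater than $K-h\gamma$. Thus $S_0=0$. Permute the regular units by cyclically shifting the $r$ units of each regular pair.

By (5), a regular unit in a slot counted by $S_{h+1}$ is sent to a unit of a worker $i'$ whose slot $(i',t^-)$ is counted by $S_h$. That unit lies in one of the $K$ slots of $i'$ following $(i',t^-)$. Since the map is injective,
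$$S_{h+1}Ld-U\le KS_hLd.$$
By induction, $S_{h+1}Ld\le U(K+1)^h$. For $h=\lfloor K/\gamma\rfloor$ we have $S_{h+1}=S$, so $rJd\le U(K+1)^{K/\gamma}$. By (6),
$$\epsilon\ge\frac r{r+1}\Big((K+1)^{-K/\gamma}-\frac1J\Big).$$
Let $J\to\infty$. In Theorem 4.1 we have $S/J\to n$, which proves part (a). In Theorem 4.2 we have $S/J\to\rho n$, which gives $\rho nL>r$, a contradiction. ∎

### C.3 Theorem 4.1(b)

Here $K=T+1$ and $t^-=t-1$. Set $\delta_i(0)=K$, so that (4) also holds for $t=1$. Lemma C.1 gives
$$\delta_i(u+1)\le\delta_i(u)+1.\tag{7}$$

For a unit of worker $i$ in round $u$, put $j=u-t$ if it is a holder's first computation of a pair $(x,t)$, and $j=0$ otherwise. Define
$$D=\max\{j,\delta_i(u)\},\qquad D'=\max\{j,\delta_i(u)-1\},\qquad F=j+\delta_i(u-j-1),$$
$$\theta=(r-\sigma)D+\sigma D'-F.$$

Consider a pair with $k\ge r$ holders. By (3), the slots of a holder have $R_t$-value at most $K-D$. Without its deadline slot, they have value at most $\min\{K-1-j,\,K-\delta_i(u)\}=K-1-D'$.

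Apply Lemma C.2 and subadditivity. Average over all choices of $\sigma$ deadline slots for $E$, and over the holder used in (4). Since $m+\sigma+T=rK+\gamma$, we obtain
$$kK-(rK+\gamma)\ge\sum_{\text{holders}}\Big(D-\frac{\sigma(D-D')+F}{k}\Big)\ge\frac1r\sum_{\text{holders}}\theta.$$
Sum this over all pairs, and use $\theta\le rK$ for the remaining units. This gives
$$KnL(J+T)d-(rK+\gamma)Jd\ge\frac1r\sum_{\text{all units}}\theta.\tag{8}$$

It remains to bound the right side. Fix a worker and drop its index. Define
$$\phi(u)=\max_{0\le j<u}\big(\delta(u-j-1)-j\big),\qquad f(y)=y+(y-1)^+.$$
Then $\phi\ge0$, $\phi(1)=K$ and $\phi(u+1)=\max\{\delta(u),\phi(u)-1\}$. A unit in round $u$ has $F\le2j+\phi(u)\le2D'+\phi(u)$. Since $r\ge4$, $r-\sigma\ge1$ and $D\ge D'\ge0$,
$$\theta\ge D+D'-\phi(u)\ge f(\delta(u))-\phi(u).\tag{9}$$

Let $\Psi(y)=\sum_{q\ge1}(y-q)^+$. We claim that
$$\phi(u+1)+\Psi(\phi(u+1))\le f(\delta(u))+\Psi(\phi(u)).$$
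If $\phi(u+1)=\phi(u)-1$, the left side equals $\Psi(\phi(u))$. Otherwise it equals $f(\delta(u))+\Psi(\delta(u)-1)$, and (7) gives $\delta(u)-1\le\delta(u-1)\le\phi(u)$. This proves the claim. Summing over $u$,
$$\sum_{u=1}^{J+T}\big(f(\delta(u))-\phi(u)\big)\ge-K-\Psi(K)\ge-K^2.\tag{10}$$

By (9) and (10), the right side of (8) is at least $-nLdK^2/r$. Dividing by $KJd$ and letting $J\to\infty$ yields $nL\ge r+\gamma/K$. ∎

## D Proof of Proposition 4.1

Consider the run without stragglers. Let $p_i(u,t)$ be the fraction of the $Ld$ units of worker $i$ in round $u$ that is spent on job $t$. Let $b_i(u,t)$ be the fraction of its message devoted to job $t$.

Fix all partial gradients except $g_x(t)$. The message parts that can depend on it by round $t+T$ must determine it, so their total length is at least $mv$. Summing over all pairs gives
$$mJ\le L\sum_iV_i,\qquad V_i=\sum_t\ \sum_{t\le u\le u'\le t+T}p_i(u,t)\,b_i(u',t).$$

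The quantity $V_i$ is affine in each of the vectors $p_i(u,\cdot)$ and $b_i(u,\cdot)$, and each vector ranges over a simplex. To bound $V_i$, we may therefore assume that in each round the worker computes for at most one job and transmits for at most one job.

Suppose that it computes for job $t$ in $\alpha$ rounds of $[t:t+T]$ and transmits for it in $\beta$ of them. Put $z_t=\alpha+\beta$, so that $\sum_tz_t\le2(J+T)$. At least $o=(z_t-T-1)^+$ rounds are of both kinds, so at least $\binom o2$ of the $\alpha\beta$ pairs $(u,u')$ have $u>u'$. With $y=T+2$, job $t$ therefore contributes at most
$$\frac{z_t^2}4-\frac{\big((z_t-y)^+\big)^2}2\le\Big(1-\frac1{\sqrt2}\Big)yz_t.$$
For $z_t\le y$, this inequality follows from $1/4\le1-1/\sqrt2$. For $z_t>y$, it follows from $z_t^2/4+y^2/2\ge yz_t/\sqrt2$.

Hence $V_i\le(2-\sqrt2)(T+2)(J+T)$. Letting $J\to\infty$ completes the proof. ∎

## E Proof of Proposition 4.2

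We use Appendix C with $\sigma=\gamma=0$ and $nL=r$. Below, $O(1)$ denotes a bound independent of $J$.

*An interval without slack*: The left side of (8) is $O(1)$. Since $\sigma=0$, (9) improves to
$$\theta\ge2D-\phi(u)\ge f(\delta(u))-\phi(u)+\min\{D,1\}.$$
By (10), the sum of $\min\{D,1\}$ over all units is $O(1)$. In a linear scheme, $D$ is a multiple of $1/v$, so only $O(1)$ units have $D\ne0$. By (6), with $\epsilon J=rT$, only $O(1)$ units are not regular. For large $J$, there is thus an interval $[t_0-1:t_0+2T]$ in which every unit is regular and has $D=0$. All deficits in this interval vanish.

Put $t_1=t_0+T$ and let $t\in[t_0:t_1]$. Every worker $i$ holds a pair of job $t$ whose $r$ holders all compute it in round $t$. Fix one such set of holders, $A(i,t)$. For this pair, $R_t(P)\le rK$, and (4) gives $R_{t-1}(P)\ge R_{t-1}(P_{a}(t))\ge T$ for each holder $a$. Since $m=rK-T$, Lemma C.2 forces equality throughout. Hence, for distinct $a,a'\in A(i,t)$,
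$$R_t\big(P_{a'}(t)\mid P_a(t)\big)=K,\qquad R_{t-1}\big(P_{a'}(t)\mid P_a(t)\big)=0.\tag{11}$$

*Counting walks*: Fix a worker $i_{t_0-1}$, and consider the $r^{T+1}$ walks with $i_t\in A(i_{t-1},t)$ for $t\in[t_0:t_1]$. We show that their endpoints are distinct.

Suppose that two walks first differ at time $t$, where they visit $a\ne a'$, and that both end at $i^*$. Along either walk, (11) and Lemma C.1 give
$$R_t\big(P_{i_u}(u)\mid P_{i_{u-1}}(u-1)\big)=0\qquad\text{for }u\in[t+1:t_1].$$
Lemma C.1 also gives $R_t(Q''\mid Q)\le R_t(Q'\mid Q)+R_t(Q''\mid Q')$ for any three sets. The slot $q=(i^*,t_1)$ therefore satisfies
$$R_t(q\mid P_a(t))=R_t(q\mid P_{a'}(t))=0.$$
Since $\delta_{i^*}(t)=0$ and $t\le t_1\le t+T$, we have $R_t(q)=1$. It follows that
$$R_t\big(P_{a'}(t)\mid P_a(t)\big)\le R_t\big(P_{a'}(t)\mid q\big)=R_t(P_{a'}(t))-1\le K-1.$$
This contradicts (11), so $n\ge r^{T+1}$. ∎
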